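# EVERY CONSTANT-FACTOR GREEDY AUGMENTING PATH ALGORITHM CAN RUN FOREVER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider maximum flow algorithms that start from the zero flow and saturate one augmenting path per iteration. Such an algorithm is $K$-greedy if its path always has at least $1/K$ of the largest capacity available. Queyranne showed that the 1-greedy algorithm, Capacity, need not terminate. For every $K\ge 1$ we construct a planar acyclic network, with $O(K^{18})$ arcs and algebraic capacities, on which *every* $K$-greedy run is infinite, however the paths are chosen. The network also defeats every capacity scaling algorithm of the above kind with scaling factor at most $K$, and it remains bad when made undirected.

In the other direction, an $m$-greedy algorithm solves every network with $m$ arcs in $O(m^2\log m)$ iterations. The threshold at which approximate greed becomes compatible with finiteness is therefore polynomial: it lies between $\Omega(m^{1/18})$ and $m$. For integer capacities at most $U$, fixed $K$, and large $m$ and $U$, every $K$-greedy algorithm needs $\Theta(m\log U)$ iterations in the worst case. We also show that the non-termination theorem fails for each $K>1$ if paths need not be saturated.

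*Key words.* Network flows, maximum flow problem, capacity scaling, circuit augmentation, finite termination, worst-case analysis.

## 1. Introduction

Let $N=(V,A,c)$ be a network with source $s$, sink $t$, $m=|A|$ arcs and positive real capacities. Parallel arcs are allowed. Given a feasible flow $x$, each arc $a$ has two *directions*: the direct one, with residual capacity $c_x(a)=c(a)-x(a)$, and the reverse one, with residual capacity $c_x(\bar a)=x(a)$. In an undirected network we allow $-c\le x\le c$, and $c_x(\bar a)=c(a)+x(a)$.

An *augmenting path* is an elementary $(s,t)$-path made of directions with positive residual capacity. Its *capacity* is the least of these residual capacities, and an *augmentation* sends this whole amount along the path. A *run* is a sequence of flows $x_0=0,x_1,x_2,\dots$, each obtained from the previous one by an augmentation, and continued as long as an augmenting path exists. We write $w(x)$ for the largest capacity of an augmenting path, or $0$ if there is none. We write $g(x)$ for the *gap* between the maximum flow value and the value of $x$.

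With real capacities, badly chosen paths can give an infinite run [9], [16], [2]. There are two classical ways to choose well. One is to take short paths, which gives $O(|V|m)$ augmentations for all capacities [7], [8]. The other is to take paths of large capacity. The algorithm Capacity of Edmonds and Karp [8] always takes a path of capacity $w(x)$, and capacity scaling [10], [1, §7.3] takes any path whose capacity reaches a threshold that is periodically halved. For integer capacities at most $U$, both need $O(m\log U)$ augmentations.

Zadeh [15] pointed out that no bound free of the capacities was known for Capacity. Queyranne [13] showed that none exists, by giving a network on which Capacity is infinite. Similar examples were later found for minimum ratio cycle canceling [11] and for the MA-ordering algorithm [14].

Each of these examples defeats one rule. They do not tell us whether the fault lies in preferring large paths or only in insisting on the best one. An algorithm that accepts any path within a factor 100 of the best still converges geometrically. It also has a great deal of freedom, which it might use to favor short paths, to avoid reverse arcs, or to aim at a known optimum. Our purpose is to show that no use of this freedom ensures termination.

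We call a run **$K$-greedy** if, for every $k$, the augmentation from $x_k$ has capacity at least

$$\frac1K\,\min_{j\le k}w(x_j).$$

This is slightly more liberal than asking for $w(x_k)/K$, and it is chosen to cover scaling. A scaling algorithm with factor $\theta>1$ starts with a threshold $\Delta\ge w(0)/\theta$, augments along paths of capacity at least $\Delta$, and divides $\Delta$ by $\theta$ when there is none. At all times $\Delta\ge w(x_j)/\theta$ for some $x_j$ already reached, so its runs are $\theta$-greedy. This holds for any choice of paths within a phase, including shortest paths and blocking flows built one path at a time.

The same notion appears in linear programming, as the approximate greatest-improvement circuit rule. De Loera, Kafer and Sanità [6] proved a weakly polynomial bound for that rule, and Borgwardt et al. [3] studied the complexity of carrying it out. To our knowledge, no example was known that excludes all rules with an arbitrary given approximation factor.

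In Section 2 we construct, for each $K$, a network with $O(K^{18})$ arcs on which all $K$-greedy runs are infinite. In Section 3 we show that the factor $K=m$ does allow a strongly polynomial algorithm, and that the saturation of paths is a necessary hypothesis. In Section 4 we prove that the bound $O(m\log U)$ is tight for every algorithm that is greedy within a constant factor.

## 2. A bad network for all K-greedy algorithms

Fix $K\ge1$, and put
$$B=\lfloor K\rfloor+2,\qquad M=B^3 .$$

**Theorem 1.** *There is a planar acyclic network with $O(K^{18})$ arcs and algebraic capacities on which every $K$-greedy run is infinite. The same is true of the underlying undirected network.*

We will force each run to proceed in *stages* $n=0,1,2,\dots$, where stage $n$ consists of $M$ augmentations of the same amount $\delta_n$. From Queyranne [13] we take the division into *special arcs*, which carry out a recurrence, and *supplementary arcs*, whose capacities are the sums of the amounts they are to receive. The new difficulty is that the amounts must fall by a factor larger than $K$ between stages, while every permitted choice of paths within a stage must lead to the same flow. We first reduce this to an arithmetic problem.

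Let $D$ be a nonnegative integer or $\infty$. A *schedule with horizon $D$* consists of:

- amounts $\delta_0,\delta_1,\ldots\ge0$, with $\delta_n\ge B\delta_{n+1}$ for all $n$ and $\delta_n>0$ for $n\le D$;
- finitely many *blocks*, each having $M$ special arcs;
- for each special arc $e$, a capacity $c(e)>0$ and integers $\sigma_e(0),\sigma_e(1),\dots$

The integer $\sigma_e(n)$ is the signed number of times that $e$ is to be traversed in stage $n$. Put $\varphi_e(n)=\sum_{k<n}\sigma_e(k)\delta_k$. We require three conditions.

**(S1)** In every block, $\sum_e|\sigma_e(n)|\le M$ for all $n$.

**(S2)** $0\le\varphi_e(n)\le c(e)$ for all special arcs $e$ and all $n\le D+1$.

**(S3)** For every $n\le D$ there is a block in which all $M$ special arcs have $\sigma_e(n)=1$ and $\varphi_e(n+1)=c(e)$.

The network of a schedule is built as follows. Each block has two end vertices $p$ and $q$, and each of its special arcs $e$ has its own tail $u_e$ and head $v_e$. The blocks are placed in series: the $q$ of one is the $p$ of the next, the first $p$ is $s$, and the last $q$ is $t$.

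For a sequence $f(0),f(1),\dots$ with values in $\{0,\dots,M\}$, a *bundle of profile $f$* consists of $M$ parallel supplementary arcs, of which the $j$-th has capacity
$$\sum_{n:\ f(n)\ge j}\delta_n .$$
Arcs of capacity zero are deleted. Each block receives the bundles of Table 1.

| Bundle | Profile |
|---|---|
| $(p,u_e)$ and $(v_e,q)$, for each $e$ | $\max(\sigma_e(n),0)$ |
| $(p,v_e)$ and $(u_e,q)$, for each $e$ | $\max(-\sigma_e(n),0)$ |
| $(p,q)$ | $M-\sum_e\lvert\sigma_e(n)\rvert$ |

*Table 1: The supplementary arcs of a block.*

A block has at most $6M^2$ arcs. It is a parallel composition of arcs $(p,q)$ and of bridges on the vertices $p,u_e,v_e,q$. Hence the network is acyclic, and it is planar with $s$ and $t$ on the outer face.

**Lemma 2.** *Consider the network of a schedule with horizon $D$, directed or undirected. For every $n\le D$, every $K$-greedy run has augmentations numbered $nM+1,\dots,(n+1)M$, and each of them has capacity $\delta_n$.*

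**Proof.** An elementary $(s,t)$-path crosses the blocks in order, each from $p$ to $q$. Within a block it follows one of the routes
$$p\,q,\qquad p\,u_e\,v_e\,q,\qquad p\,v_e\,u_e\,q,\qquad p\,u_e\,q,\qquad p\,v_e\,q .\tag{1}$$
In particular, it never traverses a supplementary arc in reverse.

We show by induction that $w(x)=\delta_n$ before each augmentation of stage $n$, and that the stage begins with the following flow:

- each special arc $e$ carries $\varphi_e(n)$;
- the $j$-th arc of a bundle of profile $f$ carries the sum of the $\delta_k$ with $k<n$ and $f(k)\ge j$.

For $n=0$ this is the zero flow.

During stage $n$, call the $j$-th arc of a bundle *open* if $f(n)\ge j$ and the arc has not yet been used in this stage. Call it *closed* otherwise. Call a path *open* if all its supplementary arcs are open. Suppose that the stage has so far made $i<M$ augmentations, all of amount $\delta_n$ and along open paths. An open arc then has residual capacity at least $\delta_n$. A closed arc has residual capacity at most
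$$\sum_{k>n}\delta_k\le\frac{\delta_n}{B-1}<\frac{\delta_n}{K}.\tag{2}$$

An open path cannot use the last two routes in (1), since $\sigma_e(n)$ is not both positive and negative. If it uses a special arc $e$, it does so in the direction given by the sign of $\sigma_e(n)$, and it takes one open arc from each of the two corresponding bundles. These two bundles therefore always have the same number of open arcs. In every block $M-i>0$ open arcs leave $p$, so an open path exists.

Take any open path and a special arc $e$ on it. This arc has been used fewer than $|\sigma_e(n)|$ times in the stage. One more use by the amount $\delta_n$ leaves its flow between $\varphi_e(n)$ and $\varphi_e(n+1)$, which is feasible by (S2). So the path has capacity at least $\delta_n$.

In the block given by (S3), no arc $(p,q)$ is open. The path must therefore use a special arc of that block which is still unused in this stage. That arc has residual capacity $c(e)-\varphi_e(n)=\delta_n$.

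Thus every open path has capacity exactly $\delta_n$, and by (2) every other path has capacity less than $\delta_n/K$. It follows that $w(x)=\delta_n$. No earlier value of $w$ was smaller, so a $K$-greedy run must take an open path.

After $M$ such augmentations every arc that was open has been used exactly once, and each special arc $e$ has been traversed $\sigma_e(n)$ times, counted with sign. This gives the flow claimed for the start of stage $n+1$. ∎

It remains to find a schedule. Let $H$ be a finite set of integers, all at least 2, and let $T$ be a positive integer or $\infty$. We use a sequence $(\lambda_n)_{n\in\mathbb Z}$ satisfying
$$\lambda_n=B\lambda_{n+1}+\sum_{i\in H}\lambda_{n+i}\qquad(n<T).\tag{3}$$
For $T=\infty$ we take $\lambda_n=\rho^n$, where $\rho$ is the positive root of
$$P(z)=-1+Bz+\sum_{i\in H}z^i .$$
For finite $T$, which is needed in Section 4, we take $\lambda_T=1$ and $\lambda_n=0$ for $n>T$. Then (3) defines positive integers $\lambda_n$ for $n<T$.

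In both cases $\lambda_n\ge B\lambda_{n+1}$ for all $n$. Hence $\sum_{i\ge2}\lambda_{n+i}\le\lambda_{n+1}$, and
$$\lambda_n\le(B+1)\lambda_{n+1}\le 2B\lambda_{n+1}\qquad(n<T).\tag{4}$$

Equation (3) tells us how to saturate one special arc on time. We traverse it once in reverse in stage $n$, then directly $B$ times in stage $n+1$, and then once in each stage $n+i$ with $i\in H$. But (S3) asks for $M$ arcs that become saturated together. If all of them followed this recipe, stage $n+1$ would need $BM$ paths, against (S1). What we need is $M$ different consequences of (3) that end at the same time but have their large coefficients at different times.

**Proposition 3.** *There are a set $H$ of $M$ integers, all at least 2, an integer $\ell=O(M^4)$, and integers $R_{h,k}$ for $h\in H$ and $k\in\mathbb Z$, with the following properties. Here $d=\max H$.*

*(a) $R_{h,d}=1$, and $R_{h,k}=0$ unless $d-\ell<k\le d$.*

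*(b) $\sum_{h\in H}|R_{h,k}|\le M$ for every $k$.*

*(c) For each of the above sequences $\lambda$, every $h\in H$, every $n<T$ and every $j$,*
$$\sum_k R_{h,k}\lambda_{n+k}=0\qquad\text{and}\qquad\sum_{k\ge j}R_{h,k}\lambda_{n+k}\ge0 .$$

The proof is in the Appendix.

**Proof of Theorem 1.** For any $T\ge\ell$ we construct a schedule with horizon $D=T-\ell$. Put
$$\delta_0=2M\lambda_1,\qquad \delta_n=\lambda_n\quad(n\ge1).$$
There are blocks $0,1,\dots,\ell$. Every special arc has $\sigma_e(0)=1$, so stage 0 loads it with flow that can later be reversed. In block 0 we set $c(e)=\delta_0$ and $\sigma_e(n)=0$ for $n\ge1$. This block satisfies (S1) and (S2), and it provides (S3) for $n=0$.

In block $b\ge1$, index the special arcs by $H$. For $n\ge1$, let $n^*$ be the least integer such that $n^*\ge n$ and $n^*\equiv b\pmod\ell$. For the arc $e$ with index $h$, put
$$\sigma_e(n)=R_{h,\,d-(n^*-n)},\qquad y_e(n)=\sum_{k=n}^{n^*}\sigma_e(k)\lambda_k,\qquad c(e)=\delta_0+y_e(1).$$
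Condition (S1) follows from Proposition 3(b).

Let $1\le n\le D+1$. Then $n^*-d<T$, and $y_e(n)$ is one of the tail sums of Proposition 3(c), taken at $n^*-d$. Therefore
$$0\le y_e(n)\le M\sum_{k\ge1}\lambda_k\le\delta_0 .\tag{5}$$

For $1\le n\le D$ we have
$$y_e(n+1)=y_e(n)-\sigma_e(n)\delta_n .$$
This is immediate if $n<n^*$. If $n=n^*$, then $\sigma_e(n)=1$ and $y_e(n)=\delta_n$, while $y_e(n+1)$ is a complete sum in Proposition 3(c) and so vanishes.

Consequently $\varphi_e(n)=c(e)-y_e(n)$ for $1\le n\le D+1$, and (5) gives (S2). The case $n=n^*$ shows that block $b$ provides (S3) for all $n\equiv b\pmod \ell$ with $1\le n\le D$.

The network has at most $6M^2(\ell+1)=O(M^6)=O(K^{18})$ arcs. Now take $T=\infty$. All profiles are periodic for $n\ge1$, so the capacities lie in $\mathbb Q(\rho)$. By Lemma 2, every $K$-greedy run is infinite. ∎

Subdividing the supplementary arcs does not affect the argument, so the network can be made simple.

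Theorem 1 shows that no algorithm which is $o(m^{1/18})$-greedy terminates on all networks. It also has a consequence for linear programming. The maximum flow problem has a totally unimodular constraint matrix. Its circuits that change the flow value are the elementary $(s,t)$-paths, and a maximal improving step along one of them is an augmentation. Hence the $\gamma$-approximate greatest-improvement rule of [6] can fail to terminate on real data for any $\gamma=o(m^{1/18})$, whichever approximation oracle is used.

## 3. Convergence, and a finite m-greedy algorithm

For a vertex set $S$ with $s\in S$ and $t\notin S$, let $\partial S$ be the set of directions leaving $S$. It contains one direction of each arc that crosses the cut. Measuring flow values across this cut gives, for any two feasible flows $x$ and $y$,
$$g(x)-g(y)=\sum_{e\in\partial S}\bigl(c_x(e)-c_y(e)\bigr).\tag{6}$$

The next lemma is the standard argument of [8] and [13].

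**Lemma 4.** *We have $g(x)/m\le w(x)\le g(x)$. In a $K$-greedy run,*
$$g(x_{k+1})\le\Bigl(1-\frac1{Km}\Bigr)g(x_k),$$
*and the flows converge to a maximum flow.*

**Proof.** Clearly $w(x)\le g(x)$. Let $S$ be the set of vertices reachable from $s$ by directions of residual capacity greater than $w(x)$. Then $t\notin S$, and (6), with $y$ a maximum flow, gives $g(x)\le m\,w(x)$.

Since the gap decreases along a run, $\min_{j\le k}w(x_j)\ge g(x_k)/m$. This proves the second inequality. The amounts sent have a finite sum, so the flows converge, and the limit has gap zero. ∎

We now show that the factor in Theorem 1 cannot be raised to $m$. The algorithm below works in rounds, and stops as soon as no augmenting path exists. A round has two steps.

*Step 1.* Begin with no arc marked. While some augmenting path avoids the marked arcs, in both directions, and has capacity at least $w(x)/m$, augment along it. Each time, mark one arc of the path whose residual capacity has dropped to zero.

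*Step 2.* Perform $\lceil m\ln(m(m+1))\rceil$ iterations of Capacity.

The ideas behind this algorithm are not new. Progress is measured by abundant arcs, as in Orlin [12]. The alternation of geometric progress with steps that drive variables to their bounds is used by Dadush, Koh, Natura and Végh [5]. The point here is that every step can be kept within a factor $m$ of the best, without knowing an optimal flow.

**Theorem 5.** *On every network with real capacities, directed or undirected, each augmentation of this algorithm has capacity at least $w(x)/m$, and the algorithm stops after $O(m^2\log m)$ augmentations.*

**Proof.** The first claim holds by construction. Step 1 makes at most $m$ augmentations, so it suffices to show that at most $2m$ rounds end with a flow that is not maximum.

Call a direction $e$ *abundant* at $x$ if $c_x(e)\ge g(x)$. An augmentation of amount $\delta$ lowers the gap by $\delta$ and lowers each residual capacity by at most $\delta$. So an abundant direction stays abundant. There are $2m$ directions, and we show that each such round makes a new one abundant.

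Let $x$ and $y$ be the flows after Steps 1 and 2 of the round, with $g(y)>0$. By Lemma 4,
$$g(x)\ge m(m+1)\,g(y).$$
Let $S$ be the set of vertices reachable from $s$ by directions $e$ of unmarked arcs with $c_x(e)\ge w(x)/m$. Since Step 1 has ended, $t\notin S$.

A path of capacity $w(x)$ must leave $S$ by a marked arc. Hence at most $m-1$ members of $\partial S$ are unmarked, and each of these has $c_x(e)<w(x)/m\le g(x)/m$. By (6),
$$\sum_{e\in\partial S\text{ marked}}\bigl(c_x(e)-c_y(e)\bigr)\ \ge\ \frac{g(x)}m-g(y)\ \ge\ m\,g(y).$$
So some marked $e$ satisfies $c_x(e)-c_y(e)\ge g(y)>0$.

A marked arc is not used again in Step 1, so one of its directions has residual capacity zero at $x$. That direction is not $e$, so it is the opposite direction $\bar e$. Therefore
$$c_x(\bar e)=0<g(x),\qquad c_y(\bar e)=c_x(e)-c_y(e)\ge g(y).$$
Thus $\bar e$ has become abundant during the round. ∎

Each iteration needs at most two computations of a path of maximum capacity, so the algorithm is strongly polynomial. Let $K^*(m)$ be the infimum of the factors $K$ for which every network with at most $m$ arcs has a finite $K$-greedy run. Theorems 1 and 5 give, for an absolute constant $c_0>0$,
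$$c_0\,m^{1/18}\le K^*(m)\le m .$$
We have not determined the exponent.

Theorem 1 uses the classical convention that an augmentation sends the whole capacity of its path. The next proposition shows that this hypothesis cannot be removed. It is only an existence statement, since its proof chooses the amounts with knowledge of the limit.

**Proposition 6.** *Let $K>1$, and allow any amount up to the capacity of a path to be sent along it. Then in every network a maximum flow can be reached from zero in finitely many steps, each of which sends at least $w(x)/K$.*

**Proof.** Assume that zero is not a maximum flow, and fix $\kappa$ with $1/K<\kappa<1$. Repeatedly send $\kappa\,w(x_k)$ along a path of maximum capacity, and let $\chi_k$ be the signed incidence vector of that path. As in Lemma 4, the flows $x_k$ converge to a maximum flow $x^*$. This limit lies in the linear span $E$ of all the $\chi_k$.

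Choose $k$ so large that $\chi_0,\dots,\chi_{k-1}$ span $E$, and that $c_{x_k}(e)>g(x_k)$ for every direction $e$ with $c_{x^*}(e)>0$. These inequalities are strict. Each of the first $k$ amounts also lies strictly between $w(x)/K$ and the capacity of its path. By continuity, all these conditions survive a small change of the $k$ amounts.

Such changes move $x_k$ to any nearby point $x'$ of $E$. Since $E$ is spanned by integer vectors, we can choose $x'$ so that $x^*-x'$ is rational.

Now apply Capacity from $x'$. A direction with $c_{x^*}(e)>0$ keeps a residual capacity strictly larger than the gap, so it never determines the capacity of a path. All other directions have rational residual capacities at $x'$, say with common denominator $\nu$. By induction, every later amount is a positive multiple of $1/\nu$, and the process stops. ∎

## 4. Worst-case behavior for integer capacities

Queyranne [13] gave integer networks on which Capacity, with a suitable resolution of ties, makes a number of iterations of order $m\log\bar c$, where $\bar c$ is the average capacity. Our construction gives this order for all $K$-greedy runs at once.

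**Theorem 7.** *(a) In a network with integer capacities of average $\bar c$, every $K$-greedy run has at most $\lceil Km\ln\bar c\rceil+m$ augmentations.*

*(b) There is an absolute constant $C$ with the following property. If $m\ge CK^{18}$ and $\ln U\ge CK^{13}$, there is a planar acyclic network with at most $m$ arcs and integer capacities at most $U$ on which every $K$-greedy run has at least*
$$\frac{m\ln U}{CK^{16}}$$
*augmentations. The same is true of the underlying undirected network.*

**Proof.** Part (a) is the usual estimate. The initial gap is at most $m\bar c$. By Lemma 4 the gap is at most $m$ after $\lceil Km\ln\bar c\rceil$ augmentations, and each further augmentation lowers it by at least 1.

For (b), let $T$ be the largest integer with $4M(B+1)^T\le U$. If $C$ is large enough, then $T=\Omega(\ln U/K)$, and $T\ge2\ell$ because $\ell=O(K^{12})$.

Take the network constructed in the proof of Theorem 1 for this finite $T$. Its capacities are integers. By (4) and (5), they are at most
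$$2\delta_0=4M\lambda_1\le U.$$
By Lemma 2, every $K$-greedy run on this network has at least
$$M(T-\ell)\ge MT/2=\Omega(K^2\ln U)$$
augmentations.

Now join $\Omega(m/K^{18})$ copies of the network in parallel, sharing only $s$ and $t$ and using at most $m$ arcs in all. The result is planar and acyclic, and each augmenting path lies in one copy. At every moment, the value of $w$ for the whole network is at least its value for any one copy. So a $K$-greedy run of the whole network induces a $K$-greedy run in each copy. Summing over the copies gives the bound. ∎

For fixed $K$, the two parts show that every $K$-greedy algorithm makes $\Theta(m\log U)$ augmentations in the worst case. In particular, no rule for choosing paths within the phases of capacity scaling can improve the textbook bound in $m$ and $U$ by more than a constant factor.

## Appendix: Proof of Proposition 3

**The set $H$.** We use the theorem of Bose and Chowla [4]: for every prime $\pi$ there are $\pi$ positive integers below $\pi^4$ such that a sum of four of them, with repetitions allowed, determines its terms up to order. Take a prime between $M$ and $2M$, and let $H_0$ consist of $M$ of these integers. All are below $16M^4$. Put
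$$L=256M^4,\qquad H=\{L+4i: i\in H_0\},\qquad \ell=4L .$$
The elements of $H$ are multiples of 4 lying in $[L,5L/4)$. Moreover:

**(∗)** A sum of four elements of $H\cup\{0\}$ determines its terms up to order.

Indeed, a sum with $\nu$ nonzero terms lies in $[\nu L,(\nu+1)L)$. It therefore determines $\nu$, and then the corresponding sum of $\nu$ elements of $H_0$. Adding $4-\nu$ copies of a fixed element of $H_0$ reduces the claim to the property of $H_0$.

**The polynomials.** For $h\in H$, define the Laurent polynomials
$$Y=z^{-h},\qquad S=\sum_{i\in H\setminus\{h\}}z^{i-h},\qquad W=BzY+S .$$
Then $YP=1-Y+W$, so $1\equiv Y-W$ modulo $P$. This congruence lets us replace a term of a relation by terms whose positions depend on $h$. We apply it to the two leading terms $-1$ and $Bz$ of $P$, and once more to the negative terms that this produces from $Bz$. In formulas,
$$Q_h=1+Y(1-Bz+BzW),\qquad R_h=P\,Q_h=\sum_k R_{h,k}z^k .$$
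Multiplying out,
$$R_h=P+(1-Y+W)(1-Bz+BzW)=\sum_{i\in H}z^i-Y+W+Bz\,(W^2-YW+Y).$$
Substituting $W=BzY+S$ gives
$$R_h=\sum_{i\in H}z^i+S+BzS^2+(2Bz-1)(Y+BzYS)+(Bz-1)B^2z^2Y^2.\tag{7}$$

Table 2 lists the terms of (7) outside the first sum.

| Exponent | Coefficient |
|---|---|
| $i-h$ | $1$ |
| $1+i+j-2h$ | $B$ if $i=j$, and $2B$ if $i\ne j$ |
| $-h$ | $-1$ |
| $1-h$ | $2B$ |
| $1+i-2h$ | $-B$ |
| $2+i-2h$ | $2B^2$ |
| $2-2h$ | $-B^2$ |
| $3-2h$ | $B^3$ |

*Table 2: The terms of $R_h-\sum_{i\in H}z^i$. Here $i,j\in H\setminus\{h\}$, and the pair $\{i,j\}$ is unordered.*

Every exponent in the table has the form
$$\alpha+i+j-2h,\qquad \alpha\in\{0,1,2,3\},\quad i,j\in H\cup\{0\},\quad (i,j)\ne(h,h).\tag{8}$$
For example, $i-h=i+h-2h$ and $-h=h+0-2h$. For a fixed $h$, different entries have different data $(\alpha,\{i,j\})$.

**Proof of (a).** The exponents (8) lie strictly between $-5L/2$ and $3+L/2$. They are thus smaller than every element of $H$. So $R_{h,k}=1$ for $k\in H$, and $d$ is the largest exponent of $R_h$. Since $d<5L/4$, every exponent exceeds $d-4L=d-\ell$.

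**Proof of (b).** For $k\in H$ the sum in (b) is exactly $M$. For the other values of $k$, we show that at most one entry of Table 2, over all $h\in H$, has exponent $k$.

Suppose that two exponents of the form (8) coincide:
$$\alpha+i+j-2h=\alpha'+i'+j'-2h' .$$
Reducing modulo 4 gives $\alpha=\alpha'$. By (∗), the multisets $\{i,j,h',h'\}$ and $\{i',j',h,h\}$ are then equal. If $h\ne h'$, this forces $i=j=h$, which (8) excludes. Hence $h=h'$ and $\{i,j\}=\{i',j'\}$, so the two entries are the same.

Every coefficient in the table has absolute value at most $B^3=M$. This proves (b).

**Proof of (c).** For a Laurent polynomial $F=\sum_kF_kz^k$, write $F[n]=\sum_kF_k\lambda_{n+k}$. Equation (3) says that $P[n]=0$ for all $n<T$.

The exponents of $Q_h$ are $0$, $-h$, $1-h$, $2-2h$, and $1+i-2h$ for $i\in H\setminus\{h\}$. None of them is positive. So for $n<T$, the number $R_h[n]$ is a linear combination of values $P[n']$ with $n'\le n$, and it vanishes.

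Now consider the tail $\sum_{k\ge j}R_{h,k}\lambda_{n+k}$. The smallest exponent of $R_h$ is $2-2h$. If $j\le 2-2h$, the tail is the whole sum and equals zero.

Otherwise the tail omits the term $-B^2z^{2-2h}$. By (7), every other negative term of $R_h$ belongs to a pair
$$\beta\,(2Bz-1)\,z^k,\qquad \beta>0,$$
where $k=-h$ or $k=1+i-2h$, and these pairs are disjoint. If the tail contains the negative term of such a pair, it also contains the positive one. Together they contribute
$$\beta\,(2B\lambda_{n+k+1}-\lambda_{n+k}).$$
Since $k<0$, we have $n+k<T$, so this is nonnegative by (4). All remaining terms of the tail are nonnegative as well. ∎
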